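\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Short Proofs of Wasserstein Bounds for Pushed-Forward Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein distance, pushforward, coupling, moments.}
\subjclass[2020]{49Q22, 60E15, 65D99.}

\begin{abstract}
When a real function $f$ of a random input with law $\varrho$ is replaced by a surrogate $g$, the law of the output changes from $f_*\varrho$ to $g_*\varrho$. Sagiv proved three theorems on the Wasserstein distance $W_p$ between these laws. The first, the bound by $\|f-g\|_p$, already has a one-line proof by coupling, which we recall and do not improve. We simplify the proofs of the other two. For bounded $f-g$, the upper bound by the $L^q$ and $L^\infty$ errors takes one further line, with constant $1$ and a better exponent. The lower bound on $W_2$ by differences of moments, for compactly supported laws with bounded densities, follows with its original constant from the trapezoid rule and the Cauchy--Schwarz inequality, without the theorem of Loeper and Peyre. A second short argument shows that only one of the two laws needs a bounded density.
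\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}\label{sec:problem}
Let $(\Omega,\varrho)$ be a probability space, let $f,g:\Omega\to\R$ be measurable, and denote their laws by $\mu:=f_*\varrho$ and $\nu:=g_*\varrho$. How large, and how small, can the Wasserstein distance $W_p(\mu,\nu)$ be in terms of $f$ and $g$? For continuous functions on $\Omega\subseteq\R^d$, Theorems 2, 3 and 5 of Sagiv \cite{sagiv} assert, respectively, that
\begin{gather}
W_p(\mu,\nu)\le\|f-g\|_\infty\,,\qquad W_p(\mu,\nu)\le\|f-g\|_p\,,\tag{A}\label{eq:A}\\
W_p(\mu,\nu)\le C_{p,q}\,\|f-g\|_\infty^{\frac{p}{p+q}}\,\|f-g\|_q^{\frac{q}{p+q}}\,,\tag{B}\label{eq:B}\\
W_2(\mu,\nu)\ge A_k\,\big|\E_\varrho f^k-\E_\varrho g^k\big|\,,\qquad k=1,2,\ldots\tag{C}\label{eq:C}
\end{gather}
There $f$ and $g$ lie in the Lebesgue spaces whose norms appear, and $\Omega$ is bounded except in the first inequality. In \eqref{eq:C}, $\Omega$ is a compact interval, $\varrho$ has a bounded continuous density, $f$ and $g$ are $C^1$ functions whose decreasing rearrangements have slopes bounded away from zero, and $A_k$ is explicit. Our aim is to derive all three, at full strength, from the definition of $W_p$.

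\subsection{Motivation}
In uncertainty quantification (UQ), $f$ is an expensive model and $g$ is a cheap substitute, such as a spline or a polynomial. The upper bounds turn an error estimate for $g$ into an error estimate for its law. The lower bound shows that a small $W_2$ error forces accurate moments.

The original proofs use more than these statements require. That of \eqref{eq:B} splits the transport problem at a threshold for $|f-g|$, estimates the two pieces, and optimizes the threshold. That of \eqref{eq:C} passes through the Sobolev space $\dot H^{-1}$ and a comparison theorem from optimal transport. We remove all of these steps.

\subsection{Relevant literature}
In \cite{sagiv}, \eqref{eq:A} is proved by partitioning $\Omega$ into small boxes and passing to a limit. The simplest known proof observes instead that $(f,g)$ is a coupling of $\mu$ and $\nu$. Ambrosio and Glaudo \cite[Lemma A.4]{ag} record this as well known. Baptista, Hosseini, Kovachki, Marzouk and Sagiv \cite[Theorem 3.1]{bhkms}, and Westermann and Zech \cite[Theorem D.1]{wz}, present it as a simplification of \cite{sagiv}. That proof is a single substitution into the definition of $W_p$, and \emph{we have not found a simpler proof of \eqref{eq:A}. The simplifications claimed here concern \eqref{eq:B} and \eqref{eq:C}.}

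For \eqref{eq:B} we combine the same coupling with the standard interpolation between $L^q$ and $L^\infty$. The case $q\ge p$ is already contained in \cite[Theorem 3.1]{bhkms}.

The only earlier proof of \eqref{eq:C} that we know is the original one, which invokes the first part of the following result. We quote it only for comparison.

\begin{theorem*}[Loeper \cite{loeper}; Peyre {\cite[Theorems 5 and 8]{peyre}}]
If two probability measures $\mu,\nu$ on $\R$ have densities bounded by $K$, then $\|\mu-\nu\|_{\dot H^{-1}}\le\sqrt K\,W_2(\mu,\nu)$. If this is assumed of $\mu$ alone, then $\|\mu-\nu\|_{\dot H^{-1}}\le2\sqrt K\,W_2(\mu,\nu)$.
\end{theorem*}

The proof in \cite{peyre} uses the Benamou--Brenier formula and density bounds along displacement interpolations. We instead apply the Cauchy--Schwarz inequality to $X^k-Y^k$ for an arbitrary coupling $(X,Y)$. This device is not new. Rigollet and Weed \cite[proof of Theorem 5]{rw}, citing Pflug and Pichler \cite[Proposition 2.21]{pp}, use the first inequality in \eqref{eq:cs} below with $k$ in place of $k/2$; see also \cite{cnr}. Our observation is that with the factor $k/2$ it gives exactly the constant $A_k$.

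\subsection{The Wasserstein distance}
A \emph{coupling} of $\mu$ and $\nu$ is a pair $(X,Y)$ of random variables on a common probability space, with laws $\mu$ and $\nu$. For $1\le p<\infty$,
\begin{equation}\label{eq:def}
W_p(\mu,\nu):=\inf_{(X,Y)}\|X-Y\|_p\in[0,\infty]\,,\qquad \|Z\|_p:=(\E|Z|^p)^{1/p}\,,
\end{equation}
where the infimum runs over all couplings. This agrees with the definition in \cite{sagiv}, since the joint laws of couplings are exactly the measures on $\R^2$ with marginals $\mu$ and $\nu$. We never need the infimum to be attained.

We write $F_\mu(t):=\mu((-\infty,t])$ for the cumulative distribution function (CDF). The measure $\mu$ has a density bounded by $K$ if and only if $F_\mu$ is $K$-Lipschitz.

\subsection{Structure of the paper}
The results are stated in Sec.~\ref{sec:main} and proved in Sec.~\ref{sec:pfs}, which ends with examples on sharpness. Sec.~\ref{sec:uq} draws a consequence for surrogate models.

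\section{Main Results}\label{sec:main}

\subsection{Upper bounds}
Unless otherwise specified, $(\Omega,\varrho)$ is any probability space and $f,g$ are only assumed measurable.

\begin{theorem}\label{thm:up}
Let $1\le p,q<\infty$.
\begin{enumerate}
\item[(i)] $W_p(\mu,\nu)\le\|f-g\|_p\le\|f-g\|_\infty$.
\item[(ii)] If $f-g\in L^\infty(\Omega,\varrho)$ and $0<\theta\le\min\{1,q/p\}$, then
$$W_p(\mu,\nu)\le\|f-g\|_\infty^{1-\theta}\,\|f-g\|_q^{\theta}\,.$$
\end{enumerate}
\end{theorem}

Item (i) is the known general form of \eqref{eq:A}. Item (ii) with $\theta=q/(p+q)$ is \eqref{eq:B}, with $C_{p,q}=1$. Since $\|f-g\|_q\le\|f-g\|_\infty$, the bound improves as $\theta$ grows. For $q<p$, the endpoint $\theta=q/p$ is optimal; see Sec.~\ref{sec:sharp}.

\subsection{Lower bounds}
For completeness we include the familiar bound by the means, which is obtained by duality in \cite[Corollary 4]{sagiv}.

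\begin{corollary}\label{cor:w1}
If $f,g\in L^1(\Omega,\varrho)$, then $|\E_\varrho f-\E_\varrho g|\le W_1(\mu,\nu)\le\|f-g\|_1$. Both inequalities are equalities when $f\ge g$ almost surely.
\end{corollary}

For higher moments we need one definition. When $\Omega=I$ is a compact interval, a \emph{decreasing rearrangement} of $f$ is a non-increasing function $f^*:I\to\R$ with the same law as $f$ under $\varrho$. This is the sense in which $f^*$ is used in \cite[Sec.~3.4]{sagiv}.

\begin{theorem}\label{thm:low}
Let $f$ and $g$ take values in a bounded interval $[m,M]$.
\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ have densities bounded by $K$, then for every integer $k\ge1$,
\begin{equation}\label{eq:low}
W_2(\mu,\nu)\ge A_k\big|\E_\varrho f^k-\E_\varrho g^k\big|\,,\qquad
A_k:=\frac1k\left(\frac{2k-1}{K\,(M^{2k-1}-m^{2k-1})}\right)^{1/2}.
\end{equation}
\item[(ii)] Let $\Omega=I$ be a compact interval and $d\varrho=r(\alpha)\,d\alpha$ with $r$ bounded. If $|(f^*)'|\ge\tau>0$ Lebesgue-almost everywhere on $I$, then $\mu$ has a density bounded by $K=\|r\|_\infty/\tau$. The same holds for $g$ and $\nu$.
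\end{enumerate}
\end{theorem}

Let $m$ and $M$ be the least and greatest values taken by $f$ and $g$, and insert (ii) into (i). The result is \eqref{eq:C}, with precisely the constant of \cite[Theorem 5]{sagiv}.

The next theorem is not needed for \eqref{eq:A}--\eqref{eq:C}. It removes the density assumption on the surrogate, and hence the assumption on $g^*$.

\begin{theorem}\label{thm:one}
If $\mu$ has a density bounded by $K$, then for arbitrary $\nu$,
\begin{equation}\label{eq:cdf}
\|F_\mu-F_\nu\|_{L^2(\R)}\le\sqrt K\,W_2(\mu,\nu)\,.
\end{equation}
If in addition $f$ and $g$ take values in $[m,M]$, then \eqref{eq:low} holds with the same $A_k$.
\end{theorem}

The left-hand side of \eqref{eq:cdf} equals $\|\mu-\nu\|_{\dot H^{-1}}$. Thus the factor $2$ in Peyre's one-density inequality can be replaced by $1$, which is optimal.

\section{Proofs of main results and technical discussion}\label{sec:pfs}

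\subsection{Proof of Theorem \ref{thm:up}}
\begin{proof}
As in \cite{ag,bhkms,wz}, the pair $(f,g)$ is a coupling, so \eqref{eq:def} gives $W_p(\mu,\nu)\le\|f-g\|_p$. On a probability space, $L^p$ norms are non-decreasing in $p$, and (i) follows. For (ii), set $s:=q/\theta\ge\max\{p,q\}$ and take $s$-th roots in
\[
W_p(\mu,\nu)^s\le\int_\Omega|f-g|^s\,d\varrho\le\|f-g\|_\infty^{s-q}\,\|f-g\|_q^q\,.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:w1}}
\begin{proof}
Every coupling satisfies $\E|X-Y|\ge|\E X-\E Y|=|\E_\varrho f-\E_\varrho g|$. The upper bound is Theorem~\ref{thm:up}(i), and the two bounds coincide when $f\ge g$ almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
\begin{proof}
(i) The function $k|t|^{k-1}$ is convex (constant if $k=1$), so its integral between $x$ and $y$ is at most the value given by the trapezoid rule. Hence
$$|x^k-y^k|\le\frac k2\,\big(|x|^{k-1}+|y|^{k-1}\big)\,|x-y|\,,\qquad x,y\in\R\,.$$
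Let $(X,Y)$ be any coupling. By the density bound, $\E X^{2k-2}$ and $\E Y^{2k-2}$ are both at most $K\int_m^Mt^{2k-2}\,dt=(kA_k)^{-2}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\big|\E X^k-\E Y^k\big|\le\frac k2\,\big(\|X^{k-1}\|_2+\|Y^{k-1}\|_2\big)\,\|X-Y\|_2\le\frac{\|X-Y\|_2}{A_k}\,.
\end{equation}
The left-hand side is $|\E_\varrho f^k-\E_\varrho g^k|$. Take the infimum over couplings.

(ii) Since $f^*$ is monotone, $f^*(\alpha)-f^*(\beta)\ge\int_\alpha^\beta|(f^*)'|\ge\tau(\beta-\alpha)$ for $\alpha<\beta$. The preimage under $f^*$ of an interval $J$ thus has diameter at most $|J|/\tau$. Hence $\mu(J)\le\|r\|_\infty|J|/\tau$, so $F_\mu$ is $K$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
The argument combines two familiar ideas. One is the double-integral representation of $W_2^2$ by CDFs (see \cite[Sec.~2]{bl}), of which we derive the half that we need. The other is to shift the argument of a Lipschitz CDF, as in the usual bound on the Kolmogorov distance by $W_1$.

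\begin{proof}
Put $D:=F_\mu-F_\nu$ and $a_+:=\max\{a,0\}$. Given a coupling $(X,Y)$, consider the random triangle
$$T:=\{(t,s)\in\R\times(0,\infty):\ X+s\le t<Y\ \text{ or }\ Y\le t<X-s\}\,.$$
Its section at height $s$ has length $(|X-Y|-s)_+$, so its area is $|X-Y|^2/2$. Since $F_\mu$ is $K$-Lipschitz, for fixed $t$ and $s>0$ we have
\begin{align*}
\PP(X\le t-s,\ Y>t)&\ge F_\mu(t-s)-F_\nu(t)\ge D(t)-Ks\,,\\
\PP(Y\le t,\ X>t+s)&\ge F_\nu(t)-F_\mu(t+s)\ge-D(t)-Ks\,.
\end{align*}
Hence $\PP((t,s)\in T)\ge(|D(t)|-Ks)_+$, and by Tonelli's theorem
$$\frac12\,\E|X-Y|^2\ge\int_\R\int_0^\infty(|D(t)|-Ks)_+\,ds\,dt=\frac1{2K}\int_\R D(t)^2\,dt\,.$$
The infimum over couplings yields \eqref{eq:cdf}.

For $x\in[m,M]$ we have $x^k=M^k-\int_m^Mkt^{k-1}\mathbf 1_{\{x\le t\}}\,dt$. Integrating this against $\mu$ and $\nu$, and then using the Cauchy--Schwarz inequality and \eqref{eq:cdf}, we obtain
\[
\big|\E_\varrho f^k-\E_\varrho g^k\big|=\left|\int_m^Mkt^{k-1}D(t)\,dt\right|
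\le\frac{\|D\|_{L^2(\R)}}{\sqrt K\,A_k}\le\frac{W_2(\mu,\nu)}{A_k}\,.\qedhere
\]
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
Let $\varrho$ be the Lebesgue measure on $[0,1]$. If $g\equiv0$, every coupling has $Y=0$ almost surely, and so $W_p(\mu,\nu)=\|f\|_p$.

\emph{The exponent in Theorem \ref{thm:up}.} Take $f(\alpha)=\alpha^n$ and $g\equiv0$. Then $W_p(\mu,\nu)=(np+1)^{-1/p}$, $\|f-g\|_q=(nq+1)^{-1/q}$ and $\|f-g\|_\infty=1$. Letting $n\to\infty$ shows that (ii) fails for $\theta>q/p$, even with an additional constant factor.

\emph{The constant in Theorem \ref{thm:low}.} Take $f(\alpha)=\alpha$ and $g(\alpha)=\alpha+\epsilon\alpha^{k-1}$ with $\epsilon>0$. Both have slope at least $1$, so we may use $K=1$, $m=0$ and $M=1+\epsilon$. Since $g^k-f^k\ge k\epsilon\alpha^{2k-2}$,
$$A_k\big|\E_\varrho f^k-\E_\varrho g^k\big|\ge\frac{(1+\epsilon)^{\frac12-k}\,\epsilon}{\sqrt{2k-1}}=(1+\epsilon)^{\frac12-k}\|f-g\|_2\ge(1+\epsilon)^{\frac12-k}\,W_2(\mu,\nu)\,.$$
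Letting $\epsilon\to0$ shows that, for each $k$, $A_k$ cannot be multiplied by a constant greater than $1$.

\emph{The constant in Theorem \ref{thm:one}.} For $f(\alpha)=\alpha$, $g\equiv0$ and $K=1$, both sides of \eqref{eq:cdf} equal $1/\sqrt3$.

\section{Convergence of uncertainty-quantification methods and an example}\label{sec:uq}

Suppose that the true law $\mu$ has a density bounded by $K$. Theorems~\ref{thm:up} and~\ref{thm:one} then give, for every measurable surrogate $g$,
\begin{equation}\label{eq:chain}
K^{-1/2}\,\|F_\mu-F_\nu\|_{L^2(\R)}\le W_2(\mu,\nu)\le\|f-g\|_2\,.
\end{equation}
Thus any mean-square convergence rate, whether for splines or for polynomial chaos, passes without loss to the $L^2$ error of the CDF. This complements the $L^1$ estimates of \cite[Sec.~4]{sagiv}.

\medskip
\noindent{\bf Example.} The test problem of \cite{sagiv} is $f(\alpha)=\alpha/2+\tanh(9\alpha)$, with $\varrho$ uniform on $[-1,1]$. Here $r\equiv1/2$, $f'\ge1/2$ and $f^*(\alpha)=f(-\alpha)$, so Theorem~\ref{thm:low}(ii) gives $K=1$. If a polynomial surrogate $g$ has a critical point in $[-1,1]$, then $\nu$ has no bounded density, and neither Theorem~\ref{thm:low}(i) nor \cite[Theorem 5]{sagiv} applies. By Theorem~\ref{thm:one}, both \eqref{eq:low} and \eqref{eq:chain} still hold with $K=1$, for any interval $[m,M]$ containing the ranges of $f$ and $g$.

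\end{document}
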